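# The Price of Linear Decision Rules in Chance Constrained Project Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Sim and Sun approximate chance constrained project management problems by combining linear decision rules with forward and backward deviations. We determine how far any refinement that keeps the linear rules can go. Consider networks of $m$ activities with independent, bounded, nonnegative durations, and a risk level $\epsilon\le 0.01$. We compare the best deadline that a linear rule certifies at risk $\epsilon$ with the true deadline at risk $\epsilon/2$, and show that the worst case ratio has order $\min\{(m\ln(m/\epsilon))^{1/3},\sqrt m\}$. The lower bound holds even if the joint chance constraint is evaluated exactly. The original formulation can lose a factor $\sqrt m$, while a modified second order cone program attains the optimal order when $\ln(m/\epsilon)\le\sqrt m$. For fixed $\epsilon$, separable rules with any fixed number of basis functions per activity still lose a polynomial factor.

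## 1 Introduction

The use of decision rules in chance constrained project networks goes back to Charnes, Cooper and Thompson [3]. Chen, Sim and Sun [5] obtained a second order cone program (SOCP) for this problem in three steps. They restrict the event times to linear decision rules, divide the joint chance constraint by Bonferroni's inequality, and protect each constraint with an uncertainty set built from forward and backward deviations. Asymmetric distributions and rare disruptions are among their main motivations.

Each step has since been refined. Nemirovski and Shapiro [11] give sharper bounds for individual constraints, and Chen et al. [4] improve on Bonferroni's inequality. Segregated and lifted rules enlarge the space of decision rules (Chen et al. [6], Georghiou et al. [9]). It is natural to ask how much conservatism such refinements can remove.

The closest results that we know of concern worst case objectives. For two stage problems with $m$ uncertain right hand sides and a nonnegative first stage matrix, Bertsimas and Goyal [2] show that affine rules lose $O(\sqrt m)$, and that the exponent is tight. El Housni and Goyal [7] obtain a logarithmic bound for budgeted uncertainty with nonnegative recourse, and show that it can fail for network matrices. Wiesemann et al. [14] discuss the suboptimality of affine rules for the worst case makespan. These results do not settle the question for [5], where durations are independent and a rule may fail with positive probability.

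We make three contributions, for independent, bounded, nonnegative durations and $\epsilon\le0.01$. Losses are measured against the true deadline at risk $\epsilon/2$.

1. We construct series-parallel networks on which every linear rule loses a factor of order $\min\{(m\ln(m/\epsilon))^{1/3},\sqrt m\}$. No deviation measure, uncertainty set or risk allocation can avoid this loss.

2. We prove a matching upper bound on every network. When $\ln(m/\epsilon)\le\sqrt m$, it is attained by the SOCP of [5] after truncating the durations and changing one constraint. The unmodified SOCP can lose $\sqrt m$. The worst case loss also has order $\sqrt m$ if each event time may depend only on preceding activities.

3. For fixed $\epsilon$, separable rules need on the order of $\ln m/\ln\ln m$ basis functions per activity to guarantee a polylogarithmic loss, and this many suffice.

Section 2 states the model and the main theorem. Sections 3 and 4 prove the lower and upper bounds. Section 5 treats separable rules, and Section 6 concludes.

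**Notations** Random variables carry a tilde, and $x_+=\max\{x,0\}$. Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. Throughout, $0<\epsilon\le0.01$.

## 2 Project Management with Linear Decision Rules

A project is an acyclic directed graph with $m$ arcs, each lying on a path from node $1$ to node $n$. Parallel arcs are allowed, since dummy activities can remove them. We write $e^-$ for the tail of arc $e$, and $A(v)$ for the set of arcs lying on paths from $1$ to $v$. Given durations $\boldsymbol t$, let $L_v(\boldsymbol t)$ be the length of a longest path from $1$ to $v$, and let $L=L_n$.

**Model of Activity Times:** The durations $\tilde t_e$ are independent, bounded and nonnegative.

The true deadline at risk $\epsilon$ is
$$T^*(\epsilon)=\min\{T:\ \mathrm P(L(\tilde{\boldsymbol t})\le T)\ge1-\epsilon\}.$$
A decision rule $\boldsymbol y(\cdot)$ with $y_1\equiv0$ *succeeds* at $\boldsymbol t$ if
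$$y_n(\boldsymbol t)\le T,\qquad y_v(\boldsymbol t)-y_u(\boldsymbol t)\ge t_e\quad\forall e=(u,v).\tag{1}$$
Let $T_{\rm lin}(\epsilon)$ be the infimum of the deadlines $T$ for which some linear (that is, affine) rule succeeds with probability at least $1-\epsilon$. This is the joint chance constraint in [5, Model (34)], with no approximation other than the linear rule.

As in [5], the rule is a certificate of timely completion, so $y_v$ may depend on all durations. We call a rule *nonanticipative* if each $y_v$ depends only on the durations in $A(v)$. Let $T_{\rm na}(\epsilon)$ be the corresponding infimum over nonanticipative linear rules. Define
$$\rho_{\rm lin}(m,\epsilon)=\sup\frac{T_{\rm lin}(\epsilon)}{T^*(\epsilon/2)},\qquad \rho_{\rm na}(m,\epsilon)=\sup\frac{T_{\rm na}(\epsilon)}{T^*(\epsilon/2)},$$
where the suprema are over projects with at most $m$ arcs and $T^*(\epsilon/2)>0$. Deterministic projects show that both are at least one. Remark 2 explains why we halve the risk in the benchmark.

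**Theorem 1** *For all $m\ge1$ and $0<\epsilon\le0.01$,*
$$\rho_{\rm lin}(m,\epsilon)=\Theta\left(\min\left\{\left(m\ln\frac m\epsilon\right)^{1/3},\ \sqrt m\right\}\right),\qquad\rho_{\rm na}(m,\epsilon)=\Theta(\sqrt m).$$

**Remark 1:** The loss requires asymmetry, as in Bertsimas and Goyal [1]. If every duration is symmetric about its mean, then $\tilde t_e\le2\mathrm E(\tilde t_e)$. A constant rule then certifies the deadline $2L(\mathrm E(\tilde{\boldsymbol t}))\le2T^*(\epsilon/2)$.

## 3 Lower Bounds

A linear rule that responds to a rare disruption must respond with the same slope to routine fluctuations. We construct networks in which these fluctuations accumulate.

Place $K$ stages in series. Each stage has $w$ random activities, and every path through the stage uses exactly one of them. Any other arcs have duration zero. With $N=Kw$ and $\delta=10\epsilon/N$, the random durations are
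$$\tilde t_e=\begin{cases}0\text{ or }2,&\text{each with probability }(1-\delta)/2,\\K+2,&\text{with probability }\delta.\end{cases}\tag{2}$$
We call the last outcome a *disruption*. Two or more disruptions occur with probability at most $(10\epsilon)^2/2\le\epsilon/2$. Hence
$$T^*(\epsilon/2)\le3K.\tag{3}$$
In this section, we write a linear rule as $y_v(\boldsymbol t)=y_v^0+\sum_ey_v^e(t_e-1)$, summing over the random activities.

**Proposition 1** *Suppose a linear rule succeeds with probability at least $1-\epsilon$ for some $T<K^2/12$. Then $y^0$ is nondecreasing along arcs, and more than $K/3$ stages are tight, in the following sense.*

**(a)** *The increase of $y^0$ over the stage is less than $K/4$.*

**(b)** *At least $w/3$ random activities $e=(u,v)$ of the stage satisfy $y_v^e-y_u^e\ge3/4$.*

**Proof :** With probability at least $0.9$ there is no disruption. Conditional on this event, the variables $\tilde t_e-1$ are independent uniform signs. The slack of each constraint in (1) is therefore symmetric about its constant term. If that term were negative, the rule would fail with probability at least $0.45$. Thus $y^0$ is nondecreasing and $y_n^0\le T$, so fewer than $K/3$ stages violate (a).

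Call a random activity $e=(u,v)$ *exposed* if
$$y_v^0-y_u^0+(y_v^e-y_u^e)(K+1)<K+2.$$
It is the only disrupted activity with probability at least $0.9\delta$. Conditional on that event, the constraint of an exposed activity fails with probability at least $1/2$, again by symmetry. These events are disjoint for different activities. Hence at most $\epsilon/(0.45\delta)=2N/9$ activities are exposed.

It follows that fewer than $K/3$ stages contain more than $2w/3$ exposed activities. In a stage satisfying (a), each activity that is not exposed has
$$y_v^e-y_u^e\ge\frac{K+2-K/4}{K+1}\ge\frac34.\qquad■$$

**Theorem 2**

**(a)** *Let $s,h$ be positive integers, $K=sh$ and $w=3sh^2$, and suppose $11^s\le K/(8\epsilon)$. If each stage consists of $w$ parallel arcs, then $T_{\rm lin}(\epsilon)\ge K^2/12$.*

**(b)** *Let $K\ge2$ and $w=3K$. Let each stage run from a node $u$ to a node $v_w$, with random arcs $(u,v_i)$ for $1\le i\le w$ and zero duration arcs $(v_{i-1},v_i)$ for $2\le i\le w$. Then $T_{\rm na}(\epsilon)\ge K^2/12$.*

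**Proof :** Suppose otherwise. We apply Proposition 1 and condition on the absence of disruptions. Let $\tilde\eta_e=\tilde t_e-1$.

**(a)** In each tight stage $k$, running from $u$ to $v$, select $sh^2$ activities as in Proposition 1(b). Let $\tilde Z_k$ be the sum of $(y_v^e-y_u^e)\tilde\eta_e$ over these activities. Divide the sum into $s$ groups of $h^2$ terms.

The sum $\tilde Z$ of one group is symmetric, has standard deviation at least $3h/4$, and satisfies $\mathrm E(\tilde Z^4)\le3(\mathrm E(\tilde Z^2))^2$. The Paley–Zygmund inequality gives
$$\mathrm P\left(\tilde Z\le-\tfrac12\sqrt{\mathrm E(\tilde Z^2)}\right)\ge\frac12\cdot\frac{(3/4)^2}{3}>\frac1{11}.\tag{4}$$
Since the groups are independent,
$$\mathrm P(|\tilde Z_k|\ge K/4)\ge2\cdot11^{-s}\ge16\epsilon/K.$$
The variables $\tilde Z_k$ are also independent. Therefore some tight stage has $|\tilde Z_k|\ge K/4$ with probability at least $1-\exp(-16\epsilon/3)\ge5\epsilon$.

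We must show that the other coefficients of the rule cannot compensate. Multiply the selected variables of each tight stage $k$ by a common uniform sign $\tilde\omega_k$, and all remaining variables by a uniform sign $\tilde\omega_0$. Take these signs independent of each other and of $\tilde{\boldsymbol\eta}$. The distribution of the durations is unchanged.

Fix $\boldsymbol\eta$ and a tight stage with $|Z_k|\ge K/4$. The increment of the rule over this stage is
$$(y_v^0-y_u^0)+\tilde\omega_kZ_k+\tilde R,$$
where $\tilde R$ is symmetric and independent of $\tilde\omega_k$. It is negative with probability at least $1/4$, and then (1) fails. The unconditional failure probability is thus at least $0.9\cdot5\epsilon/4>\epsilon$, a contradiction.

**(b)** In a tight stage, consider $e=(u,v_i)$ as in Proposition 1(b), with $i\ge2$. Nonanticipativity gives $y_u^e=y_{v_{i-1}}^e=0$, so $y_{v_i}^e\ge3/4$. The slack of the arc $(v_{i-1},v_i)$ is
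$$y_{v_i}^0-y_{v_{i-1}}^0+y_{v_i}^e\tilde\eta_e$$
plus an independent symmetric variable. If $y_{v_i}^0-y_{v_{i-1}}^0<3/4$, the rule fails with unconditional probability at least $0.9/4$. Hence $y^0$ increases over the stage by at least $3(K-1)/4\ge K/4$, contradicting tightness. ■

**Proof of the lower bounds in Theorem 1 :** We may assume $m\ge27$. By (3), both constructions give a ratio of at least $K/36$. The second has at most $6K^2$ arcs, which proves the bound for $\rho_{\rm na}$.

For the first, choose
$$s=\left\lfloor\min\left\{\log_{11}\frac{m^{1/3}}{24\epsilon},\ \sqrt{\frac m3}\right\}\right\rfloor,\qquad h=\left\lfloor\left(\frac m{3s^2}\right)^{1/3}\right\rfloor.$$
Both are positive, and the network has $3s^2h^3\le m$ arcs. Moreover $K\ge(ms)^{1/3}/3$, which implies $11^s\le K/(8\epsilon)$. Finally, $m^{1/3}/(24\epsilon)\ge(m/\epsilon)^{1/4}$. Thus $s$ is at least a constant multiple of $\min\{\ln(m/\epsilon),\sqrt m\}$. ■

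## 4 A Second Order Cone Program of Optimal Order

### 4.1 Formulation

We now include the resource allocation $\boldsymbol0\le\boldsymbol x\le\bar{\boldsymbol x}$ of [5]. Separating the smallest possible duration of each activity, we can write their model as
$$\tilde t_e=d_e(\boldsymbol x)+\tilde\xi_e.$$
Here $d_e(\boldsymbol x)\ge0$ is affine, and the independent variables $\tilde\xi_e\ge0$ do not depend on $\boldsymbol x$.

Let $\kappa$ be the smallest number such that $\prod_e\mathrm P(\tilde\xi_e\le\kappa)\ge1-\epsilon/2$. Since $L(\tilde{\boldsymbol t})\ge\max_e\tilde\xi_e$, we have $\kappa\le T^*(\epsilon/2)$ for every allocation. Put
$$\tilde\zeta_e=\min\{\tilde\xi_e,\kappa\},\qquad\mu_e=\mathrm E(\tilde\zeta_e),\qquad\tilde z_e=\tilde\zeta_e-\mu_e.$$
Let $\sigma_e$ be the standard deviation of $\tilde z_e$. Its forward and backward deviations $p_e,q_e$ are the smallest nonnegative numbers satisfying
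$$\mathrm E(\exp(\theta\tilde z_e))\le\exp(\theta^2p_e^2/2),\qquad\mathrm E(\exp(-\theta\tilde z_e))\le\exp(\theta^2q_e^2/2)\qquad\forall\theta\ge0.$$
The uncertainty set of [5] is
$$\mathcal G_\Omega=\left\{\boldsymbol z:\ z_e=p_e\alpha_e-q_e\alpha'_e,\ \ \boldsymbol\alpha,\boldsymbol\alpha'\ge\boldsymbol0,\ \ \|\boldsymbol\alpha+\boldsymbol\alpha'\|_2\le\Omega,\ \ -\mu_e\le z_e\le\kappa-\mu_e\right\}.$$
By [5, Theorems 2 and 5], a linear constraint imposed on all of $\mathcal G_\Omega$ has a second order cone representation. It is violated by $\tilde{\boldsymbol z}$ with probability at most $\exp(-\Omega^2/2)$.

Set $\Omega=\sqrt{2\ln(2(m+1)/\epsilon)}$, write $y_v(\boldsymbol z)=y_v^0+\sum_ey_v^ez_e$, and consider the SOCP
$$\begin{array}{ll}\min&\sum_ec_ex_e\\[2pt]
\text{s.t.}&y_v(\boldsymbol z)-y_u(\boldsymbol z)\ge d_e(\boldsymbol x)+\mu_e+z_e\qquad\forall\boldsymbol z\in\mathcal G_\Omega,\ \forall e=(u,v)\\[2pt]
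&y_n^0+\Omega\sqrt{\sum_e(\sigma_ey_n^e)^2}+\frac{\Omega^2\kappa}{3}\max_e|y_n^e|\le T\\[2pt]
&y_1\equiv0,\qquad\boldsymbol0\le\boldsymbol x\le\bar{\boldsymbol x}.\end{array}\tag{5}$$
It differs from [5] in two respects. The durations are truncated, and the deadline constraint uses Bernstein's inequality (compare Pintér [12]).

**Theorem 3** *Let $D=(m\Omega^2)^{1/3}$.*

**(a)** *Every feasible solution of (5) gives a linear rule that succeeds with probability at least $1-\epsilon$ for the original durations.*

**(b)** *Every allocation $\boldsymbol x$ whose true deadline satisfies $(8D+\Omega^2/3)\,T^*(\epsilon/2)\le T$ extends to a feasible solution of (5).*

In particular, the optimal cost of (5) is at most that of the exact problem with risk $\epsilon/2$ and deadline $T/(8D+\Omega^2/3)$.

### 4.2 Properties of expected event times

We need two facts about independent durations $\tilde\zeta_e\in[0,1]$. Write $\ell_v=\mathrm E(L_v(\tilde{\boldsymbol\zeta}))$. For a set of arcs $A$, let $\tilde L_A$ be the project length when all durations outside $A$ are replaced by zero. The first fact uses the stopping argument of Hoffmann-Jørgensen [10].

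**Proposition 2** *If $\mathrm P(L(\tilde{\boldsymbol\zeta})>1)\le1/3$, then $\ell_n\le2$.*

**Proof :** Reveal the arcs in a fixed order, and stop as soon as the revealed set $A$ has $\tilde L_A>1$. We stop with probability $\pi\le1/3$, and at that time $\tilde L_A\le2$. The unrevealed durations are independent of the revealed ones, and $L(\tilde{\boldsymbol\zeta})\le\tilde L_A+\tilde L_{A^c}$. Thus $\ell_n\le(1-\pi)+\pi(2+\ell_n)$, which gives the claim. ■

The second fact limits how much uncertainty can merge into a path in a short interval of expected time. Its use of Jensen's inequality follows Fulkerson [8].

**Proposition 3** *If there is a path from $u$ to $v$, then*
$$\sum_{e\in A(v)\setminus A(u)}\mathrm E\big(\tilde\zeta_e-(\ell_v-\ell_{e^-})\big)_+\le\ell_v-\ell_u.$$

**Proof :** Starting from $A(u)$, add the arcs of $A(v)\setminus A(u)$ in a topological order of their tails. When $e$ is added to the current set $A$, we have $A(e^-)\subseteq A$. Hence
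$$\tilde L_{A\cup\{e\}}\ge\max\{\tilde L_A,\ L_{e^-}(\tilde{\boldsymbol\zeta})+\tilde\zeta_e\}.$$
Both $\tilde L_A$ and $L_{e^-}(\tilde{\boldsymbol\zeta})$ are independent of $\tilde\zeta_e$. Jensen's inequality conditional on $\tilde\zeta_e$, together with $\mathrm E(\tilde L_A)\le\ell_v$, gives
$$\mathrm E(\tilde L_{A\cup\{e\}})-\mathrm E(\tilde L_A)\ge\mathrm E\big(\tilde\zeta_e+\ell_{e^-}-\mathrm E(\tilde L_A)\big)_+\ge\mathrm E\big(\tilde\zeta_e+\ell_{e^-}-\ell_v\big)_+.$$
The left hand sides sum to $\ell_v-\ell_u$. ■

### 4.3 Performance guarantee

In the rule constructed below, the successors of an activity with small mean respond fully to its delay. All other events take up the same delay gradually, along a ramp in expected time. This pools the routine fluctuations of many activities. Proposition 3 pays for paths that meet a successor before the ramp is complete.

**Proof of Theorem 3 :** **(a)** Let $\tilde S$ be a sum of independent centered variables, each bounded in absolute value by $b$, with total variance $V$. Bernstein's inequality gives
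$$\mathrm P(\tilde S>\Omega\sqrt V+b\Omega^2/3)\le\exp(-\Omega^2/2).$$
Thus, for the truncated durations, each of the $m+1$ constraints fails with probability at most $\epsilon/(2(m+1))$. Now evaluate the same linear rule at $\tilde{\boldsymbol\xi}-\boldsymbol\mu$. This vector equals $\tilde{\boldsymbol z}$ with probability at least $1-\epsilon/2$, which proves (a).

**(b)** If $T^*(\epsilon/2)=0$, the zero rule is feasible. Otherwise, scale time so that $T^*(\epsilon/2)=1$. Then $\kappa\le1$ and $L(\boldsymbol d)\le1$, where $\boldsymbol d=\boldsymbol d(\boldsymbol x)$. Proposition 2 gives $\ell_n\le2$. Note also that $D\ge2$.

*The rule.* Call $e$ *light* if $0<\mu_e\le1/D$. For each light arc, choose $\tau_e>0$ such that
$$\mathrm E(\tilde\zeta_e-\tau_e)_+=\mu_e/D.\tag{6}$$
Such a value exists by continuity, and $\tau_e\ge\mu_e-\mu_e/D\ge\mu_e/2$.

The standard bound $\exp(-a)\le1-a+a^2/2$ for $a\ge0$ implies $q_e^2\le\mathrm E(\tilde\zeta_e^2)$. Also, $\zeta^2\le\tau\zeta+(\zeta-\tau)_+$ for $\zeta\in[0,1]$. Therefore
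$$\frac{q_e^2}{\tau_e}\le\mu_e+\frac{\mu_e}{D\tau_e}\le\frac3D.\tag{7}$$
Define
$$\psi_e(a)=\min\left\{1,\frac{(a-\ell_{e^-})_+}{\tau_e}\right\},\qquad\nu(a)=\Big(\sum_{e\text{ light}}q_e^2\,\psi_e'(a)^2\Big)^{1/2},$$
where $\psi_e'$ is the derivative. By the Cauchy–Schwarz inequality and (7),
$$\int_0^{\ell_n}\nu(a)\,da\le\Big(\ell_n\sum_{e\text{ light}}\frac{q_e^2}{\tau_e}\Big)^{1/2}\le\sqrt{6m/D}.\tag{8}$$
We take
$$y_v^0=L_v(\boldsymbol d)+2D\ell_v+\Omega\int_0^{\ell_v}\nu(a)\,da,\qquad y_v^e=\begin{cases}1&e\text{ light},\ e\in A(v),\\\psi_e(\ell_v)&e\text{ light},\ e\notin A(v),\\0&\text{otherwise.}\end{cases}$$
This gives $y_1\equiv0$.

*Precedence constraints.* Fix an arc $g=(u,v)$ and $\boldsymbol z\in\mathcal G_\Omega$. Let $\Delta=\ell_v-\ell_u$, so that $\Delta\ge\mu_g$. If $g$ is light, then $y_v^g-y_u^g=1$. Otherwise $y_v^g-y_u^g=0$ and $\mu_g+z_g\le D\mu_g$, because either $\mu_g=z_g=0$ or $\mu_g+z_g\le1<D\mu_g$. In both cases,
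$$L_v(\boldsymbol d)-L_u(\boldsymbol d)+D\Delta+(y_v^g-y_u^g)z_g\ge d_g+\mu_g+z_g.$$
It remains to show that
$$\sum_{e\ne g}(y_v^e-y_u^e)z_e\ge-D\Delta-\Omega\int_{\ell_u}^{\ell_v}\nu(a)\,da.\tag{9}$$
Only light arcs outside $A(u)$ contribute. For these, $y_v^e-y_u^e=r_e+s_e$, where
$$r_e=\psi_e(\ell_v)-\psi_e(\ell_u)\ge0,\qquad s_e=(1-\psi_e(\ell_v))\,\mathbf 1\{e\in A(v)\}\ge0.$$
The norm constraint in $\mathcal G_\Omega$ and Minkowski's integral inequality give
$$\sum_er_ez_e\ge-\Omega\Big(\sum_eq_e^2r_e^2\Big)^{1/2}\ge-\Omega\int_{\ell_u}^{\ell_v}\nu(a)\,da.$$
If $s_e>0$, then $e\in A(v)\setminus A(u)$ and $\ell_v-\ell_{e^-}<\tau_e$. By (6), such an arc satisfies
$$\mu_e\le D\,\mathrm E\big(\tilde\zeta_e-(\ell_v-\ell_{e^-})\big)_+.$$
The support constraint $z_e\ge-\mu_e$ and Proposition 3 now give
$$\sum_es_ez_e\ge-\sum_{e:\,s_e>0}\mu_e\ge-D\Delta.$$
This proves (9).

*Deadline constraint.* We have $y_n^e=1$ on light arcs and $y_n^e=0$ elsewhere. On light arcs, $\sigma_e^2\le\mu_e\le1/D$. Using (8) and $\Omega\sqrt{m/D}=D$, the left hand side of the deadline constraint is at most
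$$1+4D+\sqrt6D+D+\Omega^2/3\le8D+\Omega^2/3.\qquad■$$

For extremely small risks, and for nonanticipative rules, we use a greedy partition in the spirit of [2].

**Proposition 4** $T_{\rm lin}(\epsilon)\le T_{\rm na}(\epsilon)\le2\sqrt m\,T^*(\epsilon)$.

**Proof :** While some path from $1$ to $n$ has more than $\sqrt m$ unmarked arcs, mark its arcs. At most $\sqrt m$ paths are chosen. Let $k_v\le\sqrt m$ be the largest number of unmarked arcs on a path from $1$ to $v$, and put
$$y_v(\boldsymbol t)=k_vT^*(\epsilon)+\sum_{e\in A(v),\ e\text{ marked}}t_e.$$
When $L(\boldsymbol t)\le T^*(\epsilon)$, every arc and every chosen path has length at most $T^*(\epsilon)$. Then (1) holds with $T=2\sqrt m\,T^*(\epsilon)$. ■

**Proof of the upper bounds in Theorem 1 :** Proposition 4 bounds both ratios by $2\sqrt m$. If $\Omega^2\le\sqrt m$, then $\Omega^2\le D\le\sqrt m$, and Theorem 3 gives $\rho_{\rm lin}\le9D$. Otherwise $D>\sqrt m$, and the first bound suffices. Finally, $\Omega^2=\Theta(\ln(m/\epsilon))$. ■

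**Remark 2:** With equal risks, the worst case of $T_{\rm lin}(\epsilon)/T^*(\epsilon)$ is $\Theta(\sqrt m)$, because one activity can consume nearly all the risk. The upper bound is Proposition 4. For the lower bound, use Theorem 2(a) at risk $\epsilon'=\min\{\epsilon,\exp(-\sqrt m)\}$. Append in series an activity that takes time zero with probability $(1-\epsilon)/(1-\epsilon')$, and time $K^2$ otherwise. Then $T^*(\epsilon)\le3K$, while $T_{\rm lin}(\epsilon)\ge K^2/12$. Halving the benchmark risk removes this degenerate effect.

### 4.4 Comparison with the original formulation

**Proposition 5** *For every $m\ge2$, there is a project with $T^*(\epsilon/2)=1$ on which the robust counterpart of [5], with its budget $\Omega=\sqrt{2\ln((m+1)/\epsilon)}$, requires $T\ge\sqrt m$.*

**Proof :** Take a path of $m$ activities, each of duration one with probability $\beta=\sqrt\epsilon/m$ and zero otherwise. At least two durations equal one with probability at most $\epsilon/2$. At least one does with probability at least $1-\exp(-\sqrt\epsilon)>\epsilon/2$. Thus $T^*(\epsilon/2)=\kappa=1$.

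The forward deviation satisfies $\beta\exp(\theta(1-\beta))\le\exp(\theta^2p^2/2)$ for all $\theta\ge0$. Taking $\theta=(1-\beta)/p^2$ gives $(1-\beta)/p\le\sqrt{2\ln(1/\beta)}\le\Omega$. Hence the point with all $z_e=(1-\beta)/\sqrt m$ lies in $\mathcal G_\Omega$. Adding the robust constraints at this point yields $T\ge m\beta+(1-\beta)\sqrt m\ge\sqrt m$. ■

Truncation has no effect in this example, so it would not suffice by itself.

**Remark 3:** The exponent $1/3$ depends on the network structure. Take $N=K^2$ variables distributed as in (2), and the recourse constraints
$$y_0\ge0,\qquad y_e\ge0,\qquad y_0+y_e\ge t_e,\qquad Ky_0+\textstyle\sum_ey_e\le T.$$
The rule $y_0=2$, $y_e=(t_e-2)_+$ achieves $T=3K$ at risk $\epsilon/2$. Suppose a linear rule achieves $T<K^2/100$ at risk $\epsilon$. In the notation of Section 3, the same symmetry arguments give $0\le y_0^0<K/100$, and $|y_e^e|\le y_e^0<1/4$ for at least $24N/25$ indices. They also give
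$$y_0^0+y_e^0+(y_0^e+y_e^e)(K+1)\ge K+2$$
for at least $7N/9$ indices. So $y_0^e\ge1/2$ for at least $N/2$ indices. By (4), $y_0$ is then negative with probability at least $0.9/11>\epsilon$, a contradiction. Linear rules therefore lose at least $\sqrt N/300$ on this problem.

## 5 Separable Decision Rules

A single well placed breakpoint defeats the example of Theorem 2(a). We now show that no fixed number of breakpoints works in general.

A rule has *order $k$* if
$$y_v(\boldsymbol t)=y_v^0+\sum_e\phi_{ve}(t_e),\qquad\phi_{ve}\in F_e,$$
where each $F_e$ is a linear space of measurable functions that contains the identity and has dimension at most $k$. The spaces may be chosen with full knowledge of the project. This includes separable continuous piecewise linear rules with $k-1$ breakpoints per activity, as in [6, 9]. It does not include the deflected rules of [6], or other rules with nonlinear terms in several durations.

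Define $\rho_k(m,\epsilon)$ as in Section 2, using rules of order $k$.

**Theorem 4** *There are absolute constants $c,C>0$ such that, for $m,k\ge2$ and $0<\epsilon\le0.01$,*
$$\frac{c\,m^{1/(5k+4)}}{k^3\ln(m/\epsilon)}\le\rho_k(m,\epsilon)\le C\,k\,m^{1/(k-1)}\ln\frac{km}\epsilon.$$

The two bounds are proved in Appendices A and B. Their exponents do not coincide. Nevertheless, for fixed $\epsilon$, they show that an order proportional to $\ln m/\ln\ln m$ is necessary and sufficient for a polylogarithmic loss.

## 6 Conclusions

For independent durations and fixed $\epsilon\le0.01$, the formulation of [5] can exceed the true deadline at risk $\epsilon/2$ by a factor $\sqrt m$. Two modifications reduce the worst case factor to order $(m\ln m)^{1/3}$ while keeping an SOCP. Any further improvement in order requires nonlinear rules.

These are worst case statements. Our distributions become more skewed as the network grows, so the results do not conflict with the favorable experiments in [5]. The exact exponent for rules of order $k\ge2$ remains open.

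## A Proof of the Lower Bound in Theorem 4

Let $Q(\tilde Y;\lambda)=\sup_x\mathrm P(x\le\tilde Y\le x+\lambda)$. The Kolmogorov–Rogozin inequality [13] states that, for independent $\tilde Y_e$ and $0<\lambda\le\Lambda$,
$$Q\Big(\sum_e\tilde Y_e;\Lambda\Big)\le C_0\frac\Lambda\lambda\Big(\sum_e\big(1-Q(\tilde Y_e;\lambda)\big)\Big)^{-1/2},\tag{10}$$
where $C_0\ge1$ is an absolute constant. Put
$$a=\frac1{10C_0(k+2)},\qquad\gamma=\frac a{100(k+1)},\qquad K=\left\lfloor\frac{m^{1/(5k+4)}}6\right\rfloor,\qquad w=(36K^2)^2.$$
If $K<1/a$, the claim follows from $\rho_k\ge1$. Assume therefore that $K\ge1/a$.

**The project.** A $0$-block is an arc. A $j$-stage consists of $w$ parallel $(j-1)$-blocks, and a $j$-block consists of $K$ $j$-stages in series. The project is one $(k+1)$-stage. It has $N=w(Kw)^k\le(6K)^{5k+4}\le m$ arcs.

Each duration equals $K^i$ with probability $\beta_i=1/(4(Kw)^i)$, for $0\le i\le k$. Otherwise it equals zero, which has probability at least $1/2$.

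A sum $\tilde B$ of independent Bernoulli variables with total mean at most one satisfies
$$\mathrm P(\tilde B\ge r)\le\exp(-r)\,\mathrm E(\exp(\tilde B))\le\exp(2-r).\tag{11}$$
Take $r=2+\ln(4m/\epsilon)$. There are at most $2m$ blocks. So, with probability at least $1-\epsilon/2$, every $i$-block has fewer than $r$ arcs of duration $K^i$, for all $i$. A path meets $K^{k-i}$ of the $i$-blocks. Hence $T^*(\epsilon/2)\le(k+1)rK^k$.

It now suffices to rule out a rule of order $k$ with $T\le\gamma K^{k+1}$ whose success event $S$ has probability at least $0.99$.

**The response matrix.** For a stage $H$, let $X_H$ be the increment of the rule from its first node to its last. On $S$, these increments are nonnegative and increase under inclusion of stages. They also dominate every duration in the stage.

Fix an arc $e$, and let $X_j$ be the increment over the $j$-stage containing it. For $0\le i\le k$, define $M_{0i}=1$ and
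$$M_{ji}=K^{-i}\big(X_j|_{t_e=K^i}-X_j|_{t_e=0}\big),\qquad1\le j\le k+1.$$
By separability, these numbers do not depend on the other durations. Every row has the form $(K^{-i}(\phi(K^i)-\phi(0)))_i$ with $\phi\in F_e$, so $M$ has rank at most $k$. We will find an arc for which rows $0,\dots,k$ are linearly independent. To do so, we discard three sets of arcs.

First, call a $j$-stage $H$ *long* if $\mathrm P(S,\ X_H>aK^j)>0.1$. A uniformly random path meets $K^{k+1-j}$ of the $j$-stages, and each is equally likely to be met. On $S$, the average of $X_H$ over the $j$-stages is therefore at most $\gamma K^j$. By Markov's inequality, at most a fraction $10\gamma/a$ of them are long. Discarding the arcs in long stages removes at most $0.1N$ arcs in total.

Second, discard $e$ if $\mathrm P(S^c\mid\tilde t_e=x)>0.1$ for some possible duration $x$. If $x$ has probability $\beta$, Bessel's inequality for the standardized indicators of the events $\{\tilde t_e=x\}$ gives
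$$\beta\sum_e\big(\mathrm P(S^c\mid\tilde t_e=x)-\mathrm P(S^c)\big)^2\le0.01.$$
This step removes at most $2(k+2)/\beta_k=8(k+2)N/w\le0.1N$ arcs.

Third, discard every remaining arc that violates
$$|M_{ji}|\le(36K)^{-(j-i)}\qquad\forall\,0\le i<j\le k+1.\tag{12}$$
A $j$-stage $H$ that is not long has $Q(X_H;aK^j)\ge0.89$. Apply (10) to $X_H$ with $\Lambda=aK^j$ and $\lambda=K^i(36K)^{-(j-i)}$, so that $(\Lambda/\lambda)^2=a^2w^{j-i}\ge1$. Each arc of $H$ violating (12) for this pair contributes at least $\beta_i$ to the sum in (10). The number of such arcs is thus at most
$$2C_0^2a^2w^{j-i}/\beta_i=8C_0^2a^2w^jK^i.$$
The stage has $w^jK^{j-1}$ arcs, and there are at most $(k+2)^2/2$ pairs $(i,j)$. This step removes at most $0.04N$ arcs.

**Linear independence.** Fix an arc $e$ that remains. Let $1\le i\le k$ and $j'\in\{i,i+1\}$. With probability at least $1-0.1-0.1-0.2>0$ over the other durations, the rule succeeds at both $t_e=0$ and $t_e=K^i$, and $X_{j'}|_{t_e=0}\le aK^{j'}$.

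Taking $j'=i$ gives $M_{ii}\ge1-a\ge1/2$. Taking $j'=i+1$ and using (12) shows that $X_{i+1}\le K^{i+1}$ at both values of $t_e$. Hence $|M_{ji}|\le K$ for $1\le j<i$. The same bounds hold in row zero.

Finally, multiply $M_{ji}$ by $(6K)^{j-i}$ for $0\le i,j\le k$, which preserves the rank. The diagonal entries are at least $1/2$, and the others have absolute value at most $6^{-|i-j|}$. The off-diagonal absolute values in each row sum to at most $2/5$. The matrix is strictly diagonally dominant and has rank $k+1$, a contradiction. ■

## B Proof of the Upper Bound in Theorem 4

Scale time so that $T^*(\epsilon/2)=1$, and put $\tilde\zeta_e=\min\{\tilde t_e,1\}$. Then $\tilde{\boldsymbol\zeta}=\tilde{\boldsymbol t}$ with probability at least $1-\epsilon/2$, and $\ell_n\le2$ by Proposition 2.

Let $R=m^{1/(k-1)}$. For $\theta\in\{R^{-1},\dots,R^{-(k-1)}\}$, define $f_\theta(t)=\min\{(t-\theta)_+,(R-1)\theta\}$. Then
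$$\zeta_e\le\frac1m+\sum_\theta f_\theta(t_e).$$

Fix $\theta$, and let
$$b(v)=\lfloor2\ell_v/\theta\rfloor,\qquad I(v)=\{e\in A(v):b(e^-)=b(v)\}.$$
If $I(v)$ is nonempty, let $u$ be the topologically first tail of its arcs. Then $I(v)\subseteq A(v)\setminus A(u)$. Moreover, $\ell_v-\ell_{e^-}<\theta/2$ for every $e\in I(v)$, and in particular $\ell_v-\ell_u<\theta/2$. Proposition 3 gives
$$\sum_{e\in I(v)}\mathrm P(\tilde t_e>\theta)\le1.$$
Take $r=2+\ln(2km/\epsilon)$. By (11), with probability at least $1-\epsilon/2$, every set $I(v)$ has fewer than $r$ durations above $\theta$, simultaneously for all $\theta$. Consider the rule
$$y_v^\theta(\boldsymbol t)=(r+1)R\theta\,b(v)+\sum_{e\in I(v)}f_\theta(t_e)$$
on this event, and an arc $g=(u,v)$. If $b(u)=b(v)$, then $I(v)\supseteq I(u)\cup\{g\}$. Otherwise the first term increases by at least $(r+1)R\theta$, and the second decreases by at most $rR\theta$. In both cases $y_v^\theta-y_u^\theta\ge f_\theta(t_g)$. Also $y_n^\theta\le5(r+1)R$.

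Add these $k-1$ rules to the constant rule $L_v(\boldsymbol1/m)$. The result has order $k$. It succeeds with probability at least $1-\epsilon$ for $T=1+5(k-1)(r+1)R$. ■
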